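# Causal Identifiability against Finite-Basis Velocity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A velocity model describes a causal mechanism by the speed at which the outcome moves under a small intervention. Expanding this velocity in a finite basis extends additive, post-nonlinear and location-scale noise models, but it is not known when the causal direction remains identifiable. We answer this question for data from a heteroscedastic location-scale model. A smooth noise density rules out every finite-basis anticausal model, for all causes in all dimensions, if and only if its score is not a rational function. For every rational score, including the Gaussian and Student scores, reversible models are dense in total variation when location and scale vary freely. We also give an identifiability test for rational scores and identify entire causal diagrams.

## 1 Introduction

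*Life can only be understood backwards; but it must be lived forwards. (after Søren Kierkegaard, 1843)*

A joint distribution of $X$ and $Y$ can be generated in either causal direction. To tell the directions apart from observations, one restricts the mechanisms and shows that only one direction fits. Additive noise (Hoyer et al., 2008), post-nonlinear (Zhang & Hyvärinen, 2009) and location-scale models (Immer et al., 2023) follow this pattern. A larger class is less likely to be misspecified, but it also gives the wrong direction more ways to fit.

Xi et al. (2025) enlarged these classes by treating the cause as time and expanding the velocity of the effect in finitely many basis functions. They derived a differential equation that a reversible model must satisfy, and left a general analysis of identifiability open. Their equation involves the unknown anticausal velocity, so it does not tell us whether a given noise law is safe from every choice of basis.

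We settle this question when the true mechanism is a heteroscedastic location-scale model (§4). The competing model may use any finite basis, and the cause may have any dimension. If the noise score is not rational, no competitor exists (§5.1). If it is rational, competitors exist for a dense set of causes (§5.2). The first result extends to causal diagrams (§5.3). None of these statements uses a genericity assumption.

## 2 Preliminaries

**Notation:** Smooth means $C^\infty$. The *score* of a positive density $n$ on $\mathbb R$ is $n'/n$. A function is *rational* if it is a quotient of polynomials. Open sets are nonempty, and $\langle z\rangle=(1+z^2)^{1/2}$.

**Bijective Mechanisms and Velocities:** A mechanism $X=F(Y,M)$ is *bijective* if each $F(y,\cdot)$ is invertible (Nasr-Esfahany et al., 2023). Its *velocity* is $w(x,y)=\partial_yF(y,F^{-1}(y,x))$. Suppose $F$ is $C^2$, each $F(y,\cdot)$ is a diffeomorphism, and $M$ is independent of $Y$ with a positive $C^1$ density. Then

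$$\partial_y\,p(x|y)+\operatorname{div}_x\big(w(x,y)\,p(x|y)\big)=0.\tag{1}$$

Conversely, suppose (1) holds and almost every trajectory of $dx/dy=w$ exists for all $y$. By Liouville's formula, the flow carries $p(\cdot|y_0)$ to $p(\cdot|y)$. It therefore defines an almost surely invertible mechanism with independent noise.

## 3 Related Work

**Additive and Location-Scale Noise:** Hoyer et al. (2008) characterized reversible additive models by a differential equation, and Zhang & Hyvärinen (2009) listed the exceptions for post-nonlinear models. For location-scale models, Khemakhem et al. (2021) treated Gaussian noise. Strobl & Lasko (2023) and Immer et al. (2023) derived a necessary differential equation for general noise. Strobl & Lasko (2023) and Xia et al. (2026) gave conditions that identify a diagram. In these results, the competitor belongs to the same class as the true model.

**Velocity Models:** The closest work is Xi et al. (2025), which builds on the cocycles of Dance & Bloem-Reddy (2024). Chen et al. (2025) study the same finite-span assumption for scalar variables and give a Wronskian criterion for a prescribed basis. Our criterion involves only the noise and covers all finite bases at once.

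**Techniques:** Nasr-Esfahany et al. (2023) stack a differentiated change-of-variables identity into a linear system and assume that it has full rank. We form a similar system and study the consequences of a nonzero kernel. The resulting functional equation resembles an algebraic addition theorem (Ritt, 1927). Our converse uses a reproducing formula of the type introduced by Calderón (1964). The passage to diagrams adapts the sink argument of Peters et al. (2014).

## 4 Problem Formulation

**Location-Scale Noise Model (LSNM):** The cause $X\in\mathbb R^d$ has a positive $C^1$ density $p_X$, and

$$Y=f(X)+g(X)N,\qquad N\perp\!\!\!\perp X.\tag{2}$$

The functions $f$ and $g>0$ are smooth. The scalar noise $N$ has a smooth positive density $n$ with score $\varphi$. We call the model *fully heteroscedastic* if $1,f,g$ are linearly independent on every open set.

**Definition 4.1** *(Reversibility).* The model is *reversible* if $p_Y$ is finite and $C^1$, and there is a velocity

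$$w(x,y)=\sum_{j=1}^r\beta_j(y)\,\psi_j(x),\qquad r<\infty,$$

that satisfies (1) and whose trajectories, from each initial time and almost every initial point, exist for all $y$. The functions $\beta_j$ and vector fields $\psi_j$ are arbitrary and $C^1$. The causal direction is *identifiable* if the model is not reversible.

For scalar $X$, anticausal additive, location-scale and post-nonlinear models have bases $\{1\}$, $\{1,x\}$ and $\{\psi\}$, respectively. A smooth change of coordinates in $X$ or $Y$ preserves reversibility. Our results therefore also cover an LSNM followed by an unknown diffeomorphism.

## 5 Identifiability

All proofs are in Appendix A.

### 5.1 The Irrational Case

**Theorem 5.1.** *The causal direction of (2) is identifiable if*

1. *(Heteroscedasticity) The model is fully heteroscedastic, or $n$ is real-analytic and $g$ is nonconstant on every open set.*
2. *(Irrational score) $\varphi$ is not rational.*

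The second condition holds for logistic, Gumbel and hyperbolic secant noise, for asymmetric skew-normal noise, and for finite mixtures of two or more distinct Gaussians.

The first condition cannot be dropped. The density proportional to $\exp(x+y-e^x-e^y-e^{x+y})$ has additive Gumbel noise in both directions.

### 5.2 The Rational Case

Call a basis *integrable* if, for some complete Riemannian metric on $\mathbb R^d$, we have $\mathbb E[\,|\psi_j(X)|\mid Y=y]<\infty$ for all $j$ and almost all $y$. Bounded bases are integrable.

**Theorem 5.2.** *Suppose that*

1. *(Free location and scale) $X\in\mathbb R^2$ and $Y=X_1+e^{X_2}N$.*
2. *(Rational score) $\varphi$ is rational.*

*Then every probability density on $\mathbb R^2$ is an $L^1$ limit of smooth positive densities $p_X$ for which the model is reversible with a smooth integrable basis.*

The size of the basis may grow as the approximation improves. Together, the two theorems give an exact criterion.

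**Corollary 5.3.** *Every fully heteroscedastic LSNM with noise density $n$ has an identifiable causal direction if and only if $n'/n$ is not rational.*

When the noise score is rational, the marginal law of the effect can still certify the direction.

**Theorem 5.4.** *Model (2) is not reversible with an integrable basis if*

1. *(Rational noise score) $\varphi$ is rational.*
2. *(Irrational effect score) $p_Y'/p_Y$ is not rational.*

*If $N$ is Gaussian and $g$ is constant, the second condition holds unless $f(X)$ is constant or has a density equal to a polynomial times a Gaussian.*

In particular, the theorem applies to every Gaussian additive model whose regression function is nonconstant and bounded on one side.

### 5.3 Causal Diagrams

Consider $V_j=f_j(\mathrm{Pa}_j)+g_j(\mathrm{Pa}_j)N_j$ on a directed acyclic graph $\mathcal G$. The functions $f_j$ and $g_j>0$ are smooth, and the noises are independent with smooth positive densities.

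A *competitor* is a model $V_j=F_j(\mathrm{Pa}'_j,M_j)$ on a directed acyclic graph $\mathcal G'$ with the same joint law. Its mechanisms are smooth and are diffeomorphisms of $\mathbb R$ in the noise. Its noises are independent with smooth positive densities.

**Theorem 5.5.** *A competitor has $\mathcal G'=\mathcal G$ and produces the true counterfactuals if*

1. *(Edges) For each edge $i\to j$ of $\mathcal G$ and almost every value of the other parents, the mechanism from $V_i$ to $V_j$ satisfies both conditions of Theorem 5.1.*
2. *(Finite bases) For each edge $i\to j$ of $\mathcal G'$, the functions $v_j\mapsto\partial_iF_j(\mathrm{pa},F_j^{-1}(\mathrm{pa},v_j))$ span a finite-dimensional space as $\mathrm{pa}$ varies.*
3. *(Minimality) Each conditional density of the competitor depends on each of its parents.*

## 6 Concluding Remarks

Rationality of the score decides whether a noise law protects every fully heteroscedastic LSNM from finite-basis anticausal models. Our converse uses a two-dimensional cause. We have not determined which rational scores allow reversal with a scalar cause, or the exact list of exceptional noises when $g$ is constant. Vector-valued effects and finite-sample guarantees also remain open.

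## A Proofs

### A.1 Rationality Lemmas

Put $a=1/g$, $b=-f/g$ and $u(x,y)=a(x)y+b(x)$, so that $N=u(X,Y)$. The functions $1,a,b$ are linearly independent exactly when $1,f,g$ are.

**Lemma A.1.** *Let $r_\lambda(z)\in\mathbb R^e$ be a family of continuous vectors whose span has locally maximal dimension at $z_0$. Let $\beta_0$ be orthogonal to every $r_\lambda(z_0)$, and choose members of the family that form a basis of the span at $z_0$. There is a vector $\tilde\beta(z)$, polynomial in the entries of these members, with $\tilde\beta(z_0)=\beta_0$ and $\tilde\beta(z)\perp r_\lambda(z)$ for all $\lambda$ and all $z$ near $z_0$.*

*Proof.* Let $R(z)$ have the chosen members as rows. Near $z_0$ they remain independent, so they span the family. Put $G=RR^\top$ and take

$$\tilde\beta=\frac{(\det G)\beta_0-R^\top\operatorname{adj}(G)R\beta_0}{\det G(z_0)}.\qquad\square$$

**Lemma A.2.** *Let $\mathcal W$ be a finite-dimensional space of formal power series in $z$, and let $o$ be the largest vanishing order of a nonzero element. Suppose a series $T$ satisfies $T(\lambda z)D_\lambda=E_\lambda$ for infinitely many real $\lambda$, with $D_\lambda,E_\lambda\in\mathcal W$ and $D_\lambda\neq0$. Then the series $z^jT$ and $z^j$, $0\le j\le o$, are linearly dependent.*

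*Proof.* Choose a basis $w_i=z^{o_i}+\cdots$ of $\mathcal W$ with distinct orders. Linear dependence of the series $T(\lambda z)w_i(z)$ and $w_i(z)$ means that all maximal minors of their coefficient matrix vanish. These minors are polynomials in $\lambda$, so they vanish for all $\lambda$. Replace $z$ by $z/\lambda$, multiply the two series with index $i$ by $\lambda^{o_i}$, and let $\lambda\to\infty$. The minors of $T(z)z^{o_i}$ and $z^{o_i}$ vanish in the limit. $\square$

**Lemma A.3.** *Let $O$ be open and $J$ an open interval. Suppose $1,a,b$ are independent on every open subset of $O$, and that on $O\times J$*

$$\big(D(x)\cdot\beta(y)\big)\,\varphi(u(x,y))=E(x)\cdot\beta(y),\tag{3}$$

*where $D,E,\beta$ are continuous vectors and $D\cdot\beta\ne0$. Then $\varphi$ is rational on some open interval in $u(O\times J)$.*

*Proof. Step 1: restrict to an arc.* On an open subset of $O$, the map $(a,b)$ has constant rank one or two, and its image is not contained in a line. Hence there is a smooth arc $x(\tau)$ along which $(a,b)$ is regular with nonzero curvature. Restrict to this arc and write $u_\tau=u(x(\tau),\cdot)$.

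The vector $(D(\tau),E(\tau))$ is orthogonal to the vectors $(\varphi(u_\tau(y))\beta(y),-\beta(y))$, $y\in J$, which are smooth in $\tau$. Apply Lemma A.1 at a point where their span has maximal dimension. After shrinking both intervals, we may assume that $D$ and $E$ are smooth.

*Step 2: eliminate $\beta$.* Let $r(\tau,y)=D(\tau)\varphi(u_\tau(y))-E(\tau)$. The span $L(\tau,y)$ of all derivatives $\partial_\tau^jr$, $j\geq0$, is orthogonal to $\beta(y)$. Choose $(\tau_0,y_0)$ where its dimension is maximal. Nearby, $L$ has a smooth frame whose $\tau$-derivatives lie in $L$. Thus $L$ does not depend on $\tau$ there.

Normalize $\tau_0=0$, and change $y$ affinely so that $u_0(y)=y$. Each $\partial_\tau^jr(0,y)$ is a polynomial in $y$ and derivatives of $\varphi$ at $y$. Apply Lemma A.1 to these vectors with $\beta_0=\beta(y_0)$. For $(\tau,y)$ near $(0,y_0)$, we obtain

$$\varphi(u_\tau(y))=E_\tau(y)/D_\tau(y),\qquad D_\tau(y)\neq0.\tag{4}$$

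Here $D_\tau,E_\tau$ belong to the space $\mathcal P_e$ of polynomials of degree at most $e$ in $y,\varphi(y),\dots,\varphi^{(e)}(y)$, for a fixed $e$.

*Step 3: compose.* Evaluate (4) at $u_{\tau'}(y)$ and substitute

$$\varphi^{(j)}(u_{\tau'}(y))=a(\tau')^{-j}\,\partial_y^j(E_{\tau'}/D_{\tau'}).$$

For small $\tau,\tau'$, this writes $\varphi\circ u_\tau\circ u_{\tau'}$ near $y_0$ as a quotient of elements of a fixed $\mathcal P_{e'}$, with nonvanishing denominator.

At $\tau'=0$, the partial derivatives of the two coefficients of $u_\tau\circ u_{\tau'}$ are $(a',b')(\tau)$ and $a(\tau)(a',b')(0)$. Nonzero curvature makes them independent for small $\tau\ne0$. The compositions therefore include all maps $y\mapsto c+\lambda(y-y_0)$ with $(c,\lambda)$ in some open rectangle near $(y_0,1)$.

*Step 4: rescale.* Fix $c$. Apply Lemma A.2 to the Taylor series of $\varphi$ at $c$, with $\mathcal W$ the Taylor series of $\mathcal P_{e'}$ at $y_0$. It follows that the Wronskian of the functions $u^j\varphi(u)$ and $u^j$, $j\le o$, vanishes at $c$. This holds on an interval of values of $c$, with the same $o$. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval (Bôcher, 1901). Hence $\varphi$ is rational there. $\square$

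### A.2 Theorem 5.1

*Proof.* Suppose the model is reversible, and let $s=p_Y'/p_Y$. Substituting $p(x|y)=p_Xa\,n(u)/p_Y$ into (1) gives

$$\big[a+w\cdot(y\nabla a+\nabla b)\big]\varphi(u)=s(y)-\operatorname{div}w-w\cdot\nabla\log(p_Xa).$$

This has the form (3). The bracket, which we denote by $\Delta=D\cdot\beta$, is the derivative of $u$ along anticausal trajectories.

*Every level set of $u$ contains a point where $\Delta\ne0$.* Otherwise the $C^1$ field $(w,1)$ is tangent to some hypersurface $\{u=c\}$, and trajectories cannot cross it. Since the flow transports the conditional laws, $\Pr(N\le c\mid Y=y)$ is constant. So the event $\{N\le c\}$ is independent of $Y$. This is impossible, because $\mathbb E[\arctan Y\mid N=v]$ is strictly increasing in $v$.

*The fully heteroscedastic case.* Apply Lemma A.3 in arbitrarily small neighborhoods of these points. The open set $U$ on which $\varphi$ is locally rational is then dense.

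Fix any $c$. The function $f+cg$ is nonconstant on every open set. So there is an open interval $J$ such that each $y\in J$ has an $x$ with $u(x,y)=c$ and $\Delta(x,y)\ne0$. Consider the vectors

$$r_x(y)=D(x)\varphi(u(x,y))-E(x).$$

Choose $y_1\in J$ that maximizes the dimension of their span, and a basis $r_{x_i}(y_1)$. Since $u(\cdot,y_1)$ is nonconstant on every open set, we can perturb the $x_i$ so that $u(x_i,y_1)\in U$. Lemma A.1 gives a vector $\tilde\beta$ that is rational near $y_1$, equals $\beta$ at $y_1$, and satisfies (3). Now take $x$ with $u(x,y_1)=c$ and $\Delta(x,y_1)\neq0$. Solving (3) for $\varphi$ shows that $c\in U$. Thus $U=\mathbb R$, and $\varphi$ is rational by connectedness.

*The analytic case.* Take a product $O\times J$ on which $\Delta\ne0$. If Lemma A.3 applies, analyticity finishes the proof. Otherwise $1,a,b$ are dependent on a smaller open set. Since $a$ is nonconstant there, $u=c+a(x)(y-y_*)$ for constants $c,y_*$.

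Apply Lemma A.1 to the vectors $r_x$ at a point of $J$ where the dimension is maximal. The resulting $\tilde\beta$ is analytic on $\mathbb R$. It therefore satisfies (3) for all $y$, and $D(x)\cdot\tilde\beta\not\equiv0$ for $x\in O$. Apply Lemma A.2 at $y_*$, with $\lambda=a(x)$ and $\mathcal W$ spanned by the entries of $\tilde\beta$. The Taylor series of $\varphi$ at $c$ is rational, so $\varphi$ is rational. $\square$

### A.3 Reversal Lemmas

We now assume that $\varphi$ is rational. We first reduce a cause density to finitely many one-dimensional transforms. We then perturb the density so that these transforms take a form that permits reversal.

#### A.3.1 Setup

Use the coordinates $x=(\mu,\sigma)=(X_1,e^{X_2})$. Put $u=(y-\mu)/\sigma$ and $k=n(u)/\sigma$. A hat denotes the Fourier transform $\int F e^{-i\xi\mu}d\mu$ in $\mu$, or in the only variable. We write $t=\sigma\xi$. The notation $O_*$ means that a bound persists under every power of $\xi\partial_\xi$ (or $t\partial_t$).

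Choose real polynomials $P=\sum P_ju^j$ and $Q=\sum Q_ju^j$ with $(Qn)'=Pn$, where $Q$ is monic and has no real zero. Let $m=\max(\deg P,\deg Q)\geq1$. Integrability of $n$ leaves two cases.

- *Light tails:* $\deg P=m>\deg Q$. Put $\Lambda(t)=it/P_m$.
- *Heavy tails:* $\varphi(u)=-\kappa/u+O(u^{-2})$ with $\kappa>1$. Then $m=\deg Q\ge2$, $P_m=0$ and $P_{m-1}=m-\kappa$. Put $\Lambda(t)=-1$.

Fix $0<\gamma<\delta<1$, with $\delta<\kappa-1$ in the second case.

**An equivalence relation.** Write $F\simeq F'$ if $(F-F')k=\operatorname{div}(Wk)$ for a finite sum $W=\sum\beta_j(y)W_j(x)$. Here the $\beta_j$ are rational without real poles, and the $W_j$ are smooth with

$$|W_j|\le C\min(\sigma,1/\sigma)^\gamma.\tag{5}$$

Complex values are allowed. The relation is preserved under multiplication by rational functions of $y$ without real poles. Direct differentiation gives, for $A=A(x)$ and $B=B(x)$,

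$$\begin{aligned}\operatorname{div}\big(ku^jA\,(-u,1)\big)&=k\,u^j(\partial_\sigma A-u\,\partial_\mu A),\\ \operatorname{div}\big(k\sigma Q(u)B\,(1,0)\big)&=k\big(\sigma Q(u)\partial_\mu B-P(u)B\big).\end{aligned}\tag{6}$$

**An auxiliary system.** For $\alpha=(\alpha_0,\dots,\alpha_{m-1})$ and $\alpha_{-1}=0$, define

$$(M(t)\alpha)_j=\alpha_{j-1}-j\alpha_j+\Lambda(t)(itQ_j-P_j)(it)^{m-1-j}\alpha_{m-1}.$$

The matrix $M$ is a real polynomial in $it$, and $M(0)$ is triangular. Its diagonal is $0,-1,\dots,-(m-1)$, except that the last entry is $1-\kappa$ for heavy tails. Hence $e^{\tau M(0)}$ is bounded for $\tau\ge0$.

Let $\Pi(\sigma,\sigma';\xi)$ be the propagator of $\sigma\partial_\sigma\alpha=M(\sigma\xi)\alpha$. For each $t_0$ and $j$,

$$\|\partial_\xi^j\Pi\|\le C\sigma^j\qquad(0<\sigma'\le\sigma,\ \sigma|\xi|\le t_0).\tag{7}$$

For $j=0$ this is Gronwall's inequality, since $M(t)-M(0)=O(t)$. For larger $j$, differentiate the equation and apply Duhamel's formula inductively.

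Let $\Psi$ solve $t\Psi'=-\Psi M$ on $t>0$ with $\Psi(1)=I$. Put $\Psi(-t)=\overline{\Psi(t)}$, so that $\Pi=\Psi(\sigma\xi)^{-1}\Psi(\sigma'\xi)$ for $\xi\ne0$. Let $\mathcal V$ be the complex span, on $t>0$, of $\hat n$ and the entries of the first column $\Psi e_0$. Every $\nu\in\mathcal V$ is smooth and satisfies

$$\nu(t)=\nu(0+)+O_*(t^\delta)\qquad(t\downarrow0).\tag{8}$$

For $\hat n$, this holds because each $(\partial_u\circ u)^jn$ has a finite absolute $\delta$-moment, and has zero integral when $j\ge1$. For $\Psi$, use the expansion at a regular singular point (Coddington & Levinson, 1955, Ch. 4). The entries are finite sums of terms $t^\lambda(\log t)^j$ times holomorphic functions, where $-\lambda$ is an eigenvalue of $M(0)$. By (7), $\Psi$ is bounded on $(0,1]$, so no logarithm accompanies $t^0$.

**Transforms.** Let $K=2m+2$. Let $H$ be the density proportional to $\langle\cdot\rangle^{-K}$, convolved with a Schwartz probability density whose Fourier transform has compact support. Then $H\ge c\langle\cdot\rangle^{-K}$ for some $c>0$. Its transform is compactly supported, $C^m$, and smooth up to zero from each side. Define

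$$\ell(\nu)=\int_0^\infty t^{-1-\gamma}\big(\hat H(t)\nu(t)-\nu(0+)\big)\,dt.$$

The real part of $\ell(\hat n)$ is negative. Its imaginary part is a multiple of $\int\operatorname{sgn}(v)|v|^\gamma(H*n)(v)\,dv$, which we make zero by translating $H$.

Choose a basis $\nu_0=\hat n,\nu_1,\dots$ of $\mathcal V$ with $\ell(\nu_l)=0$ for $l\ge1$. Choose dual functions $\rho_l\in C_c^\infty(0,\infty)$, so that $\int\rho_l\nu_{l'}=\mathbf 1\{l=l'\}$. Extend both to $t<0$ by the Hermitian symmetry $\nu(-t)=\overline{\nu(t)}$. For $\xi\neq0$, define

$$T_lF(\xi)=\int_0^\infty\hat F(\xi,\sigma)\nu_l(\sigma\xi)\,d\sigma,\qquad\widehat{S_l(e)}(\xi,\sigma)=e(\xi)\,|\xi|\,\rho_l(\sigma\xi).$$

Then $T_{l'}S_l(e)=\mathbf 1\{l=l'\}\,e$.

**Function classes.** A *symbol* is a smooth function $e$ on $\mathbb R\setminus\{0\}$ such that $e=e(0\pm)+O_*(|\xi|^\gamma)$ at zero and all its derivatives, including $e$ itself, decrease rapidly at infinity.

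Call $F$ *tame* if $\hat F$ vanishes for $\sigma|\xi|\ge t_0$ for some $t_0$, has continuous $\sigma$-derivatives of all orders, is $C^m$ in $\xi$, and satisfies, for $j\le m$,

$$|\partial_\xi^j\hat F|\le\begin{cases}C\sigma^m\langle\xi\rangle^{-2},&\sigma\le1,\\ C\sigma^j(\sigma^{-1-\gamma}+|\xi|),&\sigma\ge1.\end{cases}\tag{9}$$

For a symbol $e$, the function $S_l(e)$ is tame, since $|\xi|\asymp1/\sigma$ on the support of its transform.

Let $\mathcal R$ be the bounded rational functions on $\mathbb R$, and let $Z_0(y)=\langle y\rangle^{-1-\gamma}$. For $h\in\mathcal R$, the restriction of $\hat h$ to each open half-line is a decaying exponential polynomial, so it is a symbol. For $h\in\mathcal RZ_0$, we have $h^{(j)}=O(\langle y\rangle^{-1-\gamma-j})$. Thus $(\xi\partial_\xi)^j\hat h$ is $\gamma$-Hölder and rapidly decreasing, and vanishes at zero when $j\geq1$. So $\hat h$ is a symbol that is continuous at zero. In both cases write $S_l[h]=S_l(\hat h)$.

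#### A.3.2 Reduction to the Transforms

**Lemma A.4.** *If $F$ is tame and $T_lF=0$ for all $l$, then $F\simeq0$.*

*Proof.* Define

$$\alpha(\xi,\sigma)=\int_0^\sigma\Pi(\sigma,\sigma';\xi)\,e_0\,\hat F(\xi,\sigma')\,d\sigma'.$$

It solves $\sigma\partial_\sigma\alpha=M\alpha+\sigma\hat Fe_0$. It vanishes for $\sigma|\xi|\ge t_0$, because the entries of $\Psi e_0$ lie in $\mathcal V$. By (7) and (9),

$$|\partial_\xi^j\alpha|\le C\min(\sigma,1)^{m+1}(1+\sigma)^j\langle\xi\rangle^{-2},\qquad j\le m.$$

Put $\hat A_j=(it)^j\alpha_j$ for $0\le j<m$, $A_{-1}=A_m=0$, and $\sigma\hat B=\Lambda\hat A_{m-1}$. The definitions of $M$ and $\Lambda$ give

$$\partial_\sigma\hat A_j-i\xi\hat A_{j-1}-(itQ_j-P_j)\hat B=\mathbf 1\{j=0\}\hat F,\qquad0\le j\le m.$$

Invert the transform, multiply by $u^j$ and sum. By (6), $Fk=\operatorname{div}(Wk)$ with

$$W=\sum_{j<m}A_ju^j\,(-u,1)-\sigma Q(u)B\,(1,0).$$

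Each $G\in\{A_j,\sigma B\}$ is smooth. Fourier inversion over $|\xi|\le t_0/\sigma$ gives

$$|\mu^lG|\le C\min(\sigma,1)^{m+1}(1+\sigma)^{l-1},\qquad l\le m.$$

Since $W$ has degree at most $m$ in $u=(y-\mu)/\sigma$, its coefficients as a polynomial in $y$ are $O(\min(\sigma,1/\sigma))$. They satisfy (5). $\square$

#### A.3.3 Multiplication by Rational Functions

**Lemma A.5.** *Let $R\in\mathcal R$. Then $S_0[Rh]\simeq R(y)S_0[h]$ for $h\in\mathcal RZ_0$, and $S_l[R]\simeq0$ for $l\ge1$.*

*Proof.* Let $e$ be a symbol, continuous at zero if $l=0$. We first show that

$$y\,S_l(e)\simeq S_l(ie').\tag{10}$$

Define $A$ by $\hat A=\sigma\widehat{S_l(e)}/(i\xi)$. Then $u\,\partial_\mu A=(y-\mu)S_l(e)$. Taking transforms also shows that $\mu S_l(e)+\partial_\sigma A=S_l(ie')$. By (6),

$$\big(S_l(ie')-yS_l(e)\big)k=\operatorname{div}\big(kA\,(-u,1)\big).$$

This field may violate (5) at large $\sigma$, so we correct it. With $v=-\mu/\sigma$, we have $u=v+y/\sigma$ and

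$$A=\frac1{2\pi i}\int\operatorname{sgn}(t)\,e(t/\sigma)\rho_l(t)\,e^{-itv}\,dt.$$

As a Schwartz function of $v$, this is $O(\sigma^j)$ for every $j$ when $\sigma\to0$. It equals $A_\infty+O(\sigma^{-\gamma})$ when $\sigma\to\infty$, where $A_\infty$ is obtained by replacing $e$ with its one-sided limits at zero. By duality,

$$\int A_\infty n=\frac{\mathbf 1\{l=0\}}{2\pi i}\big(e(0+)-e(0-)\big)=0.$$

Put $\Xi(v)=(Qn)(v)^{-1}\int_{-\infty}^vA_\infty n$, so that $Q\Xi'+P\Xi=A_\infty$. Since $\varphi$ is rational, $n$ is monotone in each tail. Together with $\int A_\infty n=0$, this makes $\Xi$ rapidly decreasing. The differential equation then shows that $\Xi$ is Schwartz.

Let $\zeta(\sigma)$ be smooth, zero for $\sigma\le1$ and one for $\sigma\ge2$. Put $\Sigma=\zeta(\sigma)\Xi(v)Q(u)n(u)$. The field $(\partial_\sigma\Sigma,-\partial_\mu\Sigma)$ is divergence-free. It equals $kW'$ with $W'$ polynomial in $y$, and for $\sigma\ge2$,

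$$W'=\big(-v\Xi'(v)Q(u)-u\Xi(v)P(u),\ \ \Xi'(v)Q(u)+\Xi(v)P(u)\big).$$

At $u=v$ this is $A_\infty(v)(-v,1)$. Since $u-v=y/\sigma$, the coefficients of $A(-u,1)-W'$ satisfy (5). This proves (10).

For nonreal $z$, apply (10) to the transform of $h/(y-z)$. It gives $S_l[h/(y-z)]\simeq S_l[h]/(y-z)$, where $h\in\mathcal RZ_0$ if $l=0$ and $h\in\mathcal R$ if $l\ge1$. Iteration and partial fractions yield $S_l[Rh]\simeq R\,S_l[h]$. For $l\ge1$, take $h=1$ and note that $S_l[1]=0$. $\square$

#### A.3.4 Positive Cause Densities

**Lemma A.6.** *Every probability density on $\mathbb R\times(0,\infty)$ is an $L^1$ limit of smooth positive densities $q$ such that $q$ and $\partial_\mu q$ are tame and*

$$T_0q=\hat Z,\qquad T_lq=\hat R_l\quad(l\ge1),$$

*for some real $Z\in\mathcal RZ_0$ and $R_l\in\mathcal R$.*

*Proof. Step 1: a starting density.* Densities $q_1$ with $\hat q_1\in C_c^\infty(\mathbb R\times(0,\infty))$ are dense. To see this, convolve a smooth compactly supported density in $\mu$ with a narrow Schwartz density of compact spectrum. Fix such a $q_1$ and $\varepsilon\in(0,1)$.

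Let $\omega(\sigma)$ be a smooth positive density that equals $\sigma^m$ near zero and $\sigma^{-1-\gamma}$ near infinity. Define

$$\hat q_2=\omega(\sigma)\hat H(\xi)\hat H(\sigma\xi),\qquad q_*=(1-\varepsilon)q_1+\varepsilon q_2.$$

Both $q_*$ and $\partial_\mu q_*$ are tame. The lower bound on $H$ gives

$$q_2\ge c\,\omega(\sigma)(1+\sigma)^{-1}\langle\mu/(1+\sigma)\rangle^{-K}.\tag{11}$$

Let $G=\hat H\nu_l-\nu_l(0+)$. For $\xi>0$,

$$\int\omega(\sigma)G(\sigma\xi)\,d\sigma=\ell(\nu_l)\,\xi^\gamma+\int\big(\omega(\sigma)-\sigma^{-1-\gamma}\big)G(\sigma\xi)\,d\sigma.$$

The last integral runs over bounded $\sigma$ and is $O_*(\xi^\delta)$ by (8). Hence $T_lq_*$ is a Hermitian symbol of bounded support, and

$$T_lq_*=\nu_l(0+)+\varepsilon\,\ell(\nu_l)\,\xi^\gamma+O_*(\xi^\delta)\qquad(\xi\downarrow0).\tag{12}$$

*Step 2: small corrections preserve positivity.* Define

$$\|e\|=\sup_{\xi\ne0}\ \max_{j\le K}\ |\xi|^{-\gamma}\langle\xi\rangle^{m+3}\,|(\xi\partial_\xi)^je(\xi)|.$$

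We have $S_l(e)=(2\pi)^{-1}\sigma^{-2}\int e(t/\sigma)|t|\rho_l(t)e^{it\mu/\sigma}dt$. Integrating by parts $K$ times and using (11) gives

$$|S_l(e)|\le C\|e\|\,\sigma^{-2-\gamma}\langle1/\sigma\rangle^{-m-3}\langle\mu/\sigma\rangle^{-K}\le C'\|e\|\,q_2.\tag{13}$$

*Step 3: approximate the transforms.* We claim that $\|T_lq_*-\hat h_l\|$ can be made arbitrarily small with real $h_0\in\mathcal RZ_0$ and real $h_l\in\mathcal R$ for $l\ge1$.

First match the leading terms of (12). The transform $\hat Z_0$ is a multiple of $|\xi|^{\gamma/2}$ times the Macdonald function of order $\gamma/2$ at $|\xi|$. So $\hat Z_0=\hat Z_0(0)+c_0|\xi|^\gamma+O_*(\xi^2)$ with real $c_0\ne0$. Since $\ell(\nu_0)$ is real, a real combination of $Z_0$ and $Z_0/(1+y^2)$ matches both terms for $l=0$. For $l\ge1$ only the constant remains, and a real combination of $1/(1+y^2)$ and $y/(1+y^2)$ matches it.

Each remainder is $O_*(|\xi|^\delta)$ at zero. Since $\delta>\gamma$, cutting it off near zero and infinity changes it arbitrarily little in $\|\cdot\|$. It thus suffices to approximate $\hat h$, where $h$ is a real Schwartz function with zero integral.

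Let $Z_*=\langle y\rangle^{-2K}Z_0$ if $l=0$, and $Z_*=\langle y\rangle^{-2K}$ otherwise. The function $h/Z_*$ is smooth and periodic in the angle $2\arctan y$. Approximate it, together with $K+m+3$ derivatives, by a real trigonometric polynomial $R$ in this angle. Then $R\in\mathcal R$, and

$$|\partial^j(h-RZ_*)|\le\eta\,\langle y\rangle^{-2K},\qquad j\le K+m+3,$$

with $\eta$ arbitrarily small. Add a constant of size $O(\eta)$ to $R$ so that the error has zero integral. The transform of the error then vanishes at zero, and its derivatives of order at most $K$ are $O(\eta\langle\xi\rangle^{-K-m-3})$. Its norm is $O(\eta)$, which proves the claim.

*Step 4: correct.* Put $q=q_*+\sum_lS_l(\hat h_l-T_lq_*)$. Then $T_lq=\hat h_l$, and $q$ and $\partial_\mu q$ are tame. The corrections are real and have zero $\mu$-integral. By (13), we can ensure that $|q-q_*|\le\varepsilon q_2/2$. So $q$ is a smooth positive density with $\|q-q_1\|_1\le3\varepsilon$. $\square$

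### A.4 Theorem 5.2

*Proof.* Take $q$ from Lemma A.6 as the density of $(\mu,\sigma)$. Tameness gives $q\le C\min(\sigma,1/\sigma)$ and $\int q/\sigma<\infty$. Thus $p_Y=\int qk\,dx$ is positive and continuous. Its transform is $T_0q$, so $p_Y=Z$. The score $s=Z'/Z$ therefore belongs to $\mathcal R$.

Apply Lemma A.4 to $F-\sum_lS_l(T_lF)$, for $F=q$ and for $F=\partial_\mu q$. Together with Lemma A.5, this gives

$$q\simeq S_0[Z],\qquad\partial_\mu q\simeq S_0[Z']=S_0[sZ]\simeq s\,S_0[Z]\simeq s\,q.$$

Hence $(\partial_\mu q-sq)k=\operatorname{div}(Wk)$, with $W$ as in (5). Taking real parts, we may assume that $W$ is real. Since $\partial_yk=-\partial_\mu k$, the finite-basis velocity

$$w=(1,0)-W/q$$

satisfies (1) for $p(x|y)=qk/Z$.

Use the complete hyperbolic metric $|dx|/\sigma$. Since $\int k\,d\mu=1$, each basis field has conditional expected norm at most

$$\frac C{Z(y)}\int_0^\infty\min(\sigma,1/\sigma)^\gamma\,\frac{d\sigma}\sigma<\infty.$$

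The basis is therefore integrable.

Non-explosion follows from a standard length argument (cf. Ambrosio et al., 2008, §8.1). Start trajectories from $p(\cdot|y_0)$. By Liouville's formula, those that survive until $y$ have density at most $p(\cdot|y)$. Their expected hyperbolic length over any bounded time interval, stopped at explosion, is thus finite. A path of finite length in a complete metric stays in a compact set. So almost every trajectory exists for all $y$. $\square$

### A.5 Theorem 5.4

*Proof.* Suppose an integrable basis reverses the model, and write $p=p(x,y)$. Equation (1) says that $(1,\beta_1(y),\dots,\beta_r(y),s(y))$ is orthogonal to all the vectors

$$r_x(y)=\big(a\varphi(u),\ \operatorname{div}(\psi_1p)/p,\ \dots,\ \operatorname{div}(\psi_rp)/p,\ -1\big).$$

These are rational in $y$. Lemma A.1 gives a rational vector orthogonal to them on an interval, and hence identically. Its first entry is not identically zero. Normalize it to $(1,\tilde\beta,\tilde s)$, which is defined outside a finite set. Subtracting the two relations gives

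$$\operatorname{div}\Big(p\sum_j(\tilde\beta_j-\beta_j)\psi_j\Big)=(\tilde s-s)\,p.$$

Completeness of the metric provides compactly supported Lipschitz cutoffs that increase to one and whose gradients tend to zero uniformly. Integrating against them shows that $s=\tilde s$ almost everywhere. Since $s$ is continuous, it is rational.

For Gaussian noise and constant $g$, the density $p_Y$ is entire of order at most two. If its score is rational, it has finitely many complex zeros. Hadamard's factorization makes it a polynomial times a Gaussian. The characteristic function of $f(X)$ is then a polynomial times $e^{ic\xi-v\xi^2}$. Boundedness forces $v\ge0$. If $v=0$, the polynomial is constant, and so is $f(X)$. If $v>0$, Fourier inversion gives the stated density. $\square$

### A.6 Theorem 5.5

*Proof.* Let $l$ be a sink of $\mathcal G$. Suppose it has children in $\mathcal G'$, and let $j$ be the last of them in a topological order of $\mathcal G'$. Let $\pi$ be the product of the competitor's conditional densities, omitting those of the strict descendants of $j$. No omitted factor involves $v_l$.

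The function $\pi$ is a marginal density of the competitor. For almost every value $z$ of the variables other than $(v_j,v_l)$, it therefore normalizes to a smooth positive density $\pi_z(v_j,v_l)$.

The only retained factor that involves $v_j$ is its own. So $\pi_z(v_j|v_l)$ is the competitor's conditional, and it has a finite-basis velocity. Since $l$ is a sink of $\mathcal G$ and the omitted factors do not involve $v_l$, the conditional $\pi_z(v_l|v_j)$ is the true one.

If $j\to l$ is an edge of $\mathcal G$, this contradicts Theorem 5.1. Otherwise $\pi_z$ is a product for almost every $z$. By continuity, the competitor's conditional for $j$ does not depend on $v_l$, which contradicts minimality.

Thus $l$ is a sink of both graphs. Its conditional density given all other variables is the same in both models, and depends on exactly its parents in each. The parent sets agree. Removing $l$ and inducting gives $\mathcal G'=\mathcal G$, with equal conditional densities.

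Finally, the orientation of each $F_j(\mathrm{pa},\cdot)$ is constant in $\mathrm{pa}$ by continuity, and we may take it to be increasing. Mechanisms that are strictly increasing in an independent scalar noise and have the same conditional law produce the same counterfactuals (Nasr-Esfahany et al., 2023, Thm. 5.1). Applying this at each node completes the proof. $\square$
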